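# A Square-Root Delay Bound for Probabilistic On-Path Caching on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content-oriented networks place caches along the routes from users to servers, and these caches run simple replacement rules such as random, FIFO or LRU. Delay scaling laws are known for static placements computed from content popularity. For the replacement rules themselves, delay estimates on general topologies have relied on independence approximations.

We prove a delay bound without such approximations. Suppose that each cache has size $s$ and admits a passing content with probability $q\le 1/(12d)$, where $d$ bounds the mean route length of each content. Take any topology, any routes, and any request sequence that does not react to the caches' random choices, with content frequencies $p_c$. Apart from a warm-up term, random and FIFO replacement have mean hop count at most
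$$9\min_{H}\Big[\tfrac1s\Big(\sum_{c\in H}\sqrt{p_c}\Big)^2+d\sum_{c\notin H}p_c\Big],$$
where $H$ ranges over sets of contents. Every other replacement rule obeys this bound with $s$ replaced by $1$. As $q\to0$, the long-run bound for random replacement improves to $((\sum_c\sqrt{p_c})^2-1)/s$. In the worst case over networks, no policy improves on the first bound by more than a constant factor and one hop, or on the second by more than one hop. On a cycle with independent requests, LRU can lose a factor of order $s$ for every $q$. We also give a topology-independent bound for caches of unequal sizes.

## I. Introduction

### A. Motivation

In content distribution and information-centric networks, a request travels toward a server and stops at the first cache that holds the content [2]. A basic design question is how the distance travelled depends on popularity, cache size and topology.

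Jin et al. [1] studied this question for static placements. Their best policy, TPP-C, ignores very unpopular contents and places the others at random, in proportion to the square root of their popularity. Its delay bound depends on the network only through the route length. They use static placements as a substitute for dynamic replacement, which they regard as intractable, and support the substitution by simulation.

This leaves open whether a network of real, replacing caches obeys the same laws. The difficulty is dependence. Each cache is fed by the misses of other caches. Routes run in all directions, so the input of a cache even depends on its own past decisions.

There is also reason to doubt a positive answer. Cohen and Shenker [3] found that copying along the search path yields the square-root allocation in equilibrium, provided that searches probe uniformly random nodes. Ioannidis and Yeh [4] showed that this optimality fails for routing on general networks.

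We show that the square-root *delay bound* does hold on every network, provided that copies are admitted with a small probability.

### B. Our Contribution

We study the standard leave-copy-probabilistically scheme (LCP) [5], [9]. Each cache that missed stores the returning content with probability $q$. The caches know neither the popularity nor the topology, and they exchange no control messages.

***C1. Delay laws for homogeneous cache sizes.*** Let $q\le1/(12d)$, where $d$ bounds the mean route length of each content, and let the requests be independent of the caches' random choices.

- With random or FIFO replacement, LCP meets the TPP-C bound within a factor $9$ after a warm-up. This holds on every network and for every request sequence. For bounded cache sizes, the main case in [1], every replacement rule meets the bound within a constant factor. For random replacement and $q\to0$ we obtain the sharp leading constant (Theorem 1).
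- These bounds are tight in the worst case over networks, even against centralized policies that know the popularity (Theorem 2).
- Common alternatives fail on a cycle with independent requests. For fixed cache size and Zipf exponent above $1$, LFU is polynomially worse than the optimum. So are LRU, FIFO and random replacement with any fixed $q$. For larger caches and a suitable popularity, LRU is polynomially worse than FIFO however $q$ is tuned (Theorem 3).

***C2. Delay laws for heterogeneous cache sizes.*** Let the admission odds be small and proportional to cache size. With random or FIFO replacement, the number of cache slots that a request searches in vain obeys the same square-root bound, for every topology and every sizing (Theorem 4). In particular, these dynamic caches attain the logarithmic gains that [1] proves for static placements on regular trees.

## II. Related Work

Networks of replacing caches are usually analyzed by decoupling the caches. Examples are the characteristic-time approximation [6], its extension to LCP and mesh networks [9], and the fixed-point model of [7]. Gallo et al. [8] treat random replacement on lines and trees, assuming that miss streams are again independent request streams. The network calculus of [10] gives rigorous flow bounds for a given LRU network. Scaling laws such as those of [1], [11] concern static placements.

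The closest positive result is that of Cohen and Shenker [3]. It is an equilibrium analysis under uniform random probing, with deletions that do not depend on usage. Tewari and Kleinrock [12] found that LRU leads to nearly proportional replication in peer-to-peer search. Theorem 1(b) proves the Cohen–Shenker search size as an upper bound for the actual stochastic system with arbitrary routes. This is consistent with [4], whose benchmark is the best placement for a particular weighted network.

The gradient algorithms of [4], [13] guarantee a $1-1/e$ fraction of the optimal *saving* in routing cost. Such a guarantee allows delay proportional to the route length even when constant delay is possible, so it gives no scaling law. Competitive results with extra capacity are known for cooperative caching in hierarchies [14]. For a single cache with independent requests, FIFO and random replacement have equal miss ratios [15], and LRU is at least as good [16]. Theorem 3(b) shows that a network can reverse this order by a polynomial factor.

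Our proof borrows two ideas. One is to bound the probability flowing into a state relative to a reference measure. It comes from the algorithmic Lovász Local Lemma [17], in particular from the "charges" used by Achlioptas, Iliopoulos and Sinclair [18]. The other is the flush-when-full phase structure of paging analysis [19].

## III. System Model and Problem Statement

### A. Model

***Network and requests.*** There are $n$ nodes and a finite set $\mathcal C$ of contents of equal size. Node $v$ has a cache with $b_v$ slots. The initial contents are arbitrary, and an empty slot is treated as holding a dummy content.

Request $t$ consists of a content $c_t$ and a *route* $P_t$. A route is any list of distinct nodes, with a server behind the last one. The request *misses* at successive nodes until it reaches a cache that holds $c_t$ (a *hit*) or the server. Each request is completed before the next begins.

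The request sequence is *oblivious*: it is deterministic, or random and independent of the caches' random choices. It need not be stationary, and routes may be correlated with contents.

A special case is the model of [1], which we call *standard demand*. The nodes form a connected graph, and the server of content $c$ is attached to a node $v_c$. Each request independently draws a content from a distribution $p$ and a uniformly random requesting node. Its route is a shortest path from that node to $v_c$, including both ends.

***Caches and policies.*** Under LCP, each node $v$ reached by a request tosses an independent coin with heads probability $q_v>0$. A node that missed and tossed heads *admits* the content and evicts one old content. The set of cached contents changes in no other way. The *replacement rule* chooses the victim:

- **RND** evicts from a uniformly random slot.
- **FIFO** evicts the content admitted earliest.
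- **LRU** evicts the content least recently admitted or hit.
- **sLRU** (sampled LRU) is LRU in which a hit counts only if the coin shows heads.
- A **general rule** chooses the victim in any way, using any information about the past.

The *effective size* of node $v$ is $k_v=b_v$ for RND, FIFO and sLRU. It is $k_v=\min(b_v,1)$ for all other rules, including LRU.

For comparison we also consider **LFU**, which uses no coin. Each node counts all requests that have reached it and holds the contents with the largest counts.

### B. Performance Metric

The delay $D_t$ is the number of nodes at which request $t$ misses. It differs from the hop count in [1] by at most one. Let
$$\Delta_T=\frac1T\sum_{t=1}^T\mathbb E D_t,\qquad \Delta=\limsup_{T\to\infty}\Delta_T .$$

The *popularity* over $T$ requests is $p_c=\frac1T\,\mathbb E\,|\{t\le T:c_t=c\}|$. Statements about $\Delta$ assume that $p$ is the same for all $T$. For $d\ge1$, we say that the *mean route length is at most $d$* if
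$$\mathbb E\sum_{t\le T:\,c_t=c}|P_t|\le d\,Tp_c\qquad\text{for every }c. \tag{1}$$
The maximum route length always qualifies. Under standard demand with uniformly random server locations, so does the mean number $\bar d$ of nodes on a shortest path.

## IV. Homogeneous Per-node Cache Size

### A. Approach and Benchmark

In this section all nodes have size $s\ge1$, admission probability $q$, and effective size $k\in\{s,1\}$. Define
$$R=\Big(\sum_c\sqrt{p_c}\Big)^2,\qquad 
\Lambda(p,S)=\min_{H\subseteq\mathcal C}\Big[\Big(\sum_{c\in H}\sqrt{p_c}\Big)^2+S\sum_{c\notin H}p_c\Big].$$
Then $\Lambda(p,S)\le R$, and $1+\Lambda(p,sd)/s$ is the TPP-C bound of [1] with the best choice of cut.

By the Cauchy–Schwarz inequality, the minimum of $\sum_{c\in H}p_c/x_c$ subject to $\sum_c x_c\le1$ is $(\sum_{c\in H}\sqrt{p_c})^2$. Hence
$$\Lambda(p,S)=\min\Big\{\sum_c p_c\min(1/x_c,\,S)\;:\;x\ge0,\ \sum_c x_c\le1\Big\}. \tag{2}$$

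We do not compute the distribution of the cache contents. We weight each history exponentially in its number of misses, and bound the weighted probability of each configuration by a multiple of a product measure. A request may create many copies, but each new copy is, when created, the first one on the route. This lets us raise the multiple only once per request, however long the route is.

### B. Main Results

**Theorem 1 (Delay on every network).** *Consider LCP with any routes and any oblivious request sequence.*

*(a) If the mean route length is at most $d$ and $q\le 1/(12d)$, then*
$$\Delta_T\le \frac{9\,\Lambda(p,kd)}{k}+\frac{2nk}{qT}. \tag{3}$$
*Here $k=s$ for RND, FIFO and sLRU, and $k=1$ for a general rule. For a deterministic sequence and $u\ge0$, the realized average delay exceeds the right side of (3) by more than $2u/(qT)$ with probability at most $e^{-u}$.*

*(b) Suppose that all nodes use RND, that $p_{\min}=\min_c p_c>0$, and that $\delta=\frac{q}{(1-q)s}\sqrt{R/p_{\min}}<1$. Then, whatever the route lengths,*
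$$\Delta\le\frac{R-1}{s\,(1-q)(1-\delta)} .$$
*The right side tends to $(R-1)/s$ as $q\to0$.*

In the next theorem, a *policy* is any static or dynamic way of keeping at most $ns$ copies in the network. It may be centralized, use unequal cache sizes, and know $p$ and the server locations. It may not foresee requests.

**Theorem 2 (Tightness).** *Fix $p$ and $s$.*

*(a) On the $n$-cycle with standard demand, every policy has $1+\Delta\ge\Lambda(p,sn)/(8s)$.*

*(b) Let each request independently draw a content from $p$ and a uniformly random list of $d$ distinct nodes. For every $\varepsilon>0$, if $d$ is large enough and $n\ge 2d^3/\varepsilon$, every policy has $\Delta\ge R/s-1-\varepsilon$.*

**Theorem 3 (Policies that miss the bound).** *Consider the $n$-cycle with standard demand and any server locations.*

*(a) Fix $s$ and $\alpha>1$, and let $p_i\propto i^{-\alpha}$ with $|\mathcal C|\ge n$. Then LFU has $\Delta=\Omega(n^{1/\alpha})$. For any fixed $q\in(0,1]$, LCP with LRU, FIFO or RND has $\Delta=\Omega(n^{1/\alpha}/\log n)$.*

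*(b) For all large $n$ and every $s\le n^{1/10}$, there is a popularity for which LCP with LRU has $\Delta\ge s/8$ for every $q\in(0,1]$, while LCP with RND, FIFO or sLRU and $q=1/(12n)$ has $\Delta\le108$.*

The proofs are in Sections IV-D to IV-F. We first interpret the results.

1. On the cycle, LCP with RND or FIFO and $q=1/(12n)$ has delay at most $72(1+\Delta^*)$, where $\Delta^*$ is the delay of any policy. This holds for every popularity and every cache size.
2. As $q\to0$, the guarantee for RND is within one hop of the best that any policy can offer on all networks. For $s=1$ it equals that best guarantee.
3. The initial contents are arbitrary, so (3) applies to every time window, with that window's own popularity. For $q=1/(12d)$, the warm-up term amounts to $24kd$ hops per node.
4. For LRU, the value $k=1$ cannot be improved in general beyond a constant factor. Applying the admission coin to hits as well, as sLRU does, restores the factor $s$.
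5. We do not claim optimality on each individual network. A placement tailored to particular routes can do much better than (3).

***Why a square root?*** The following heuristic is not used in the proofs. A content held by a fraction $y$ of the nodes is missed about $1/y$ times per request. It therefore gains copies at a rate proportional to $p_c/y$, and loses them at a rate proportional to $y$. Balance gives $y\propto\sqrt{p_c}$. This is the reasoning of [3], and it treats the caches on a route as independent. Theorem 3(a) shows that the predicted delay can be wrong when $q$ is a constant.

### C. Application to Zipf Popularity

Let $p_i\propto i^{-\alpha}$ for a fixed $\alpha>0$, and let $X=\min(|\mathcal C|,S)\ge2$. By rearrangement, the optimal $x$ in (2) may be taken nonincreasing in rank. The optimal $H$ is then $\{1,\dots,j\}$ for some $j$. Comparing the two sums with integrals shows that $j=\lfloor X\rfloor$ is optimal up to a factor depending only on $\alpha$. This gives Table I.

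**Table I.** *Orders under Zipf popularity. The last two columns are for the $n$-cycle with standard demand, $|\mathcal C|=n$ and fixed $s$.*

| | $\Lambda(p,S)$ | $1+\Delta$ for the best policy, and for LCP with any rule and $q=\frac1{12n}$ | $\Delta$ for LFU |
|---|---|---|---|
| $\alpha>2$ | $\Theta(1)$ | $\Theta(1)$ | $\Omega(n^{1/\alpha})$ |
| $\alpha=2$ | $\Theta(\log^2X)$ | $\Theta(\log^2n)$ | $\Omega(\sqrt n)$ |
| $1<\alpha<2$ | $\Theta(X^{2-\alpha})$ | $\Theta(n^{2-\alpha})$ | $\Omega(n^{1/\alpha})$ |
| $\alpha=1$ | $\Theta\big(X\frac{\log(e\lvert\mathcal C\rvert/X)}{\log\lvert\mathcal C\rvert}\big)$ | $\Theta(n/\log n)$ | |
| $\alpha<1$ | $\Theta(X)$ | $\Theta(n)$ | |

Now take any graph with standard demand, random servers and $\bar d\ge2$. LCP with $q=1/(12\bar d)$ and any replacement rule has delay $O(1)$ for $\alpha>2$, $O(\log^2\bar d)$ for $\alpha=2$, and $O(\bar d^{\,2-\alpha})$ for $1<\alpha<2$. These are the orders that [1] obtains for TPP-C on power-law and Erdős–Rényi graphs.

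At $\alpha=2$, the analysis in [1] leaves a gap between a logarithmic lower bound and a squared-logarithmic upper bound. The cycle shows that the upper bound is the correct topology-independent order.

### D. Proof of Theorem 1

We allow unequal effective sizes $k_v\ge1$, since Section V needs them. Let $K=\sum_vk_v$, and suppose that for some $\kappa>0$,
$$q_v=\frac{\kappa k_v}{1+\kappa k_v}. \tag{4}$$
Let $M_t$ be the set of nodes at which request $t$ misses, and let $W_t=\sum_{v\in M_t}k_v$. By obliviousness we may condition on the request sequence, so we treat it as fixed until Step 3.

Fix $H\subseteq\mathcal C$. The *label* of a content $c$ is $c$ if $c\in H$, and a common symbol $*$ otherwise. Fix a probability vector $\theta$ on $H\cup\{*\}$ with positive entries. For $c\in H$, put
$$\begin{aligned}
&a_c=1/\theta_c-1, && a_*=1/\theta_* &&\text{if all nodes use RND},\\
&a_c=e/\theta_c, && a_*=e/\theta_* &&\text{otherwise}.
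\end{aligned}$$

We split a request with route $(v_1,\dots,v_m)$ into *updates*, performed in the order $j=m,m-1,\dots,1$. In update $j$, node $v_j$ tosses its coin and acts, provided that the request reached it.

#### Step 1: Ledgers

For the analysis only, each node keeps a *ledger*. This is a finite-state record that *lists* some contents of $H$.

An update is *active* if its node missed. Under sLRU, the update at the hit node is also active if that node's ledger does not list the requested content. Whether an update is active is determined before its coin is tossed.

A ledger changes only when an active update at its node tosses heads. Conditionally on the past, it then moves according to a transition kernel $Q_\ell$, where $\ell$ is the label of the requested content.

**Lemma 1.** *Each node $v$, with $k=k_v$, has a ledger with an initial state $y^0$ and positive state weights $\nu_v$ such that:*

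*(L1) Every listed content is in the cache.*

*(L2) For $c\in H$, the kernel $Q_c$ takes states that do not list $c$ to states that do, and for all $y'$,*
$$\sum_{y\text{ not listing }c}\nu_v(y)Q_c(y,y')\le \frac{a_c}{k}\,\nu_v(y').$$

*(L3) For all $y'$, $\ \sum_y\nu_v(y)Q_*(y,y')\le a_*\nu_v(y')$.*

*(L4) $\sum_y\nu_v(y)\le a_*^{\,k}\,\nu_v(y^0)$.*

***Proof for RND.*** A state is a vector of $k$ labels, one per slot, in which no element of $H$ is repeated. It lists the elements of $H$ that occur in it. Set $y^0=(*,\dots,*)$ and $\nu_v(y)=\prod_i\theta_{y_i}$. The kernel $Q_\ell$ writes $\ell$ into the uniformly random slot that the cache overwrites. This gives (L1).

For (L2), the state $y'$ must have $c$ in exactly one slot. Its predecessors differ from it only in that slot. The sum is therefore at most
$$\frac1k\sum_{\ell\ne c}\frac{\theta_\ell}{\theta_c}\,\nu_v(y')=\frac{1/\theta_c-1}{k}\,\nu_v(y').$$
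For (L3), each slot of $y'$ that holds $*$ contributes at most $\nu_v(y')/(k\theta_*)$, and there are at most $k$ such slots. For (L4), the total weight is at most $1$ and $\nu_v(y^0)=\theta_*^k$.

***Proof for the other rules.*** A state is a pair $(A,h)$. Here $A\subseteq H$ is the listed set, $h\ge0$ counts entries equal to $*$, and the *size* $|A|+h$ lies in $\{1,\dots,k\}$. Set $y^0=(\emptyset,k)$. The kernel $Q_\ell$ is deterministic. It first erases all entries if the size is $k$, and then adds the entry $\ell$.

We check (L1) for each rule.

- Under FIFO, the entries record the most recent admissions, at most $k$ of them. FIFO holds the last $k$ admissions.
- Under a general rule, $k=1$. The last admitted content stays until the next admission.
- Under sLRU, consider the contents moved to the front since the last erasure, including the one that caused it. Each was already listed or added an entry. So there are at most $k$ distinct such contents, and sLRU holds all of them. They include all listed contents.

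Let $\sigma=(k!)^{1/k}$, so that $\max(1,k/e)\le\sigma\le k$. Define
$$\nu_v(A,h)=\frac{(\sigma\theta_*)^h}{h!}\prod_{c\in A}(\sigma\theta_c).$$
By the multinomial theorem, the states of size $j$ have total weight at most $\sigma^j/j!$. Thus the states of size $k$ have total weight at most $1$, and all states together have weight at most $e^k$. Since $\nu_v(y^0)=\theta_*^k$, (L4) follows.

Suppose that $y'=(A,h)$ has size at least $2$. Under $Q_c$ it has at most one predecessor, of weight $\nu_v(y')/(\sigma\theta_c)$. Under $Q_*$ it has at most one predecessor, of weight $h\,\nu_v(y')/(\sigma\theta_*)$.

Suppose instead that $y'$ consists of a single entry $\ell$. Its predecessors have size $k$, so their total weight is at most $1=\nu_v(y')/(\sigma\theta_\ell)$.

In both cases, $\sigma\ge k/e$ and $h\le k$ give (L2) and (L3). ∎

#### Step 2: An exponential moment

**Lemma 2.** *If $\kappa a_c<1$ for all $c\in H$, then*
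$$\mathbb E\prod_{t\le T}\prod_{v\in M_t}(1+\kappa k_v)\;\le\;a_*^{K}\prod_{t:\,c_t\in H}\frac1{1-\kappa a_{c_t}}\;\prod_{t:\,c_t\notin H}\;\prod_{v\in P_t}(1+\kappa k_va_*). \tag{5}$$

*Proof.* Let $Y$ be the vector of all ledgers, and let $\nu(y)=\prod_v\nu_v(y_v)$. Let $Z$ be the product of the factors $1+\kappa k_v$ over the active updates so far. Define
$$f(y)=\mathbb E\big[Z\,\mathbf 1\{Y=y\}\big].$$

Consider an update at node $v$ for a content with label $\ell$. Let $g(y)\le f(y)$ be the part of $f(y)$ that comes from histories in which this update is active. By (4),
$$(1+\kappa k_v)(1-q_v)=1,\qquad (1+\kappa k_v)\,q_v=\kappa k_v .$$
Inactive histories keep their weight and state. Active histories that toss tails contribute exactly $g$. So after the update, $f$ becomes
$$f'(y')=f(y')+\kappa k_v\sum_yg(y)\,Q_\ell(y,y'), \tag{6}$$
where $Q_\ell$ acts on coordinate $v$. The ledgers need not form a Markov chain, since all dependence on the real caches is contained in $g$.

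Suppose that $f\le C\nu$ just before a request for $c$ with route $(v_1,\dots,v_m)$.

*Case $c\notin H$.* By (6) and (L3), the update at $v$ multiplies the constant $C$ by at most $1+\kappa k_va_*$.

*Case $c\in H$.* Put $\rho=\kappa a_c$. We claim that $f\le C\nu/(1-\rho)$ throughout the request.

Let $J(y)$ be the least $i$ such that the ledger of $v_i$ lists $c$ in the state $y$, with $J(y)=\infty$ if there is none. Suppose that update $j$ is active. Then $v_1,\dots,v_{j-1}$ missed and have not yet been updated, so by (L1) they do not list $c$. The node $v_j$ does not list $c$ either, by (L1) and the definition of an active update.

Hence $g$ is supported on $\{J>j\}$, and $Q_c$ maps this set into $\{J=j\}$. By (6), *update $j$ changes $f$ only on $\{J=j\}$.* These sets are disjoint for different $j$.

Assume that the claim holds before update $j$, and let $J(y')=j$. No earlier update of this request has changed $f(y')$, so $f(y')\le C\nu(y')$. By (6) and (L2),
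$$f'(y')\le C\nu(y')+\kappa k_{v_j}\cdot\frac{C}{1-\rho}\cdot\frac{a_c}{k_{v_j}}\,\nu(y')=\frac{C}{1-\rho}\,\nu(y').$$
This proves the claim.

Initially $f\le C\nu$ with $C=1/\nu(y^0)$. Apply the two cases to each request in turn, sum the final bound over $y$, and use (L4). This bounds $\mathbb EZ$ by the right side of (5). Every miss is an active update, so (5) follows. ∎

#### Step 3: Choosing $\theta$

Let $\Psi$ be the logarithm of the right side of (5), and let $k_{\max}=\max_vk_v$. Since $\ln(1+z)\ge z/(1+z)$, Lemma 2 gives
$$\mathbb E\exp\Big(\frac{\kappa}{1+\kappa k_{\max}}\sum_tW_t\Big)\le e^{\Psi}. \tag{7}$$

*First choice.* Write $k(P)=\sum_{v\in P}k_v$. Suppose that $S\ge k_{\max}$, that $\kappa\le1/(11S)$, and that
$$\mathbb E\sum_{t\le T:\,c_t=c}k(P_t)\le S\,Tp_c\qquad\text{for every }c. \tag{8}$$
Let $x$ attain the minimum in (2). Set
$$H=\{c:x_c\ge1/S\},\qquad \theta_c=x_c/2,\qquad \theta_*=1-\sum_{c\in H}\theta_c\ge\tfrac12 .$$
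Then $a_*\le2e$ and $a_c\le2e/x_c$, so $\kappa a_c\le2e/11<1/2$. Using $-\ln(1-z)\le(2\ln2)z$ on $[0,1/2]$ and $\ln(1+z)\le z$, we obtain
$$\Psi\le1.7K+7.6\,\kappa\Gamma,\qquad 
\Gamma=\sum_{t:\,c_t\in H}\frac1{x_{c_t}}+\sum_{t:\,c_t\notin H}k(P_t).$$
By (2) and (8), $\mathbb E\Gamma\le T\Lambda(p,S)$. Also $1+\kappa k_{\max}\le12/11$. Apply Jensen's inequality to (7), and then average over the request sequence:
$$\mathbb E\sum_{t\le T}W_t\le 9T\Lambda(p,S)+\frac{2K}{\kappa}. \tag{9}$$
For a deterministic sequence, Markov's inequality applied to (7) shows that $\sum_tW_t$ exceeds this bound by more than $2u/\kappa$ with probability at most $e^{-u}$.

*Second choice.* Suppose that all nodes use RND and that $\delta=\kappa\sqrt{R/p_{\min}}<1$. Set
$$H=\mathcal C,\qquad \theta_c=(1-\varepsilon)\sqrt{p_c/R},\qquad\theta_*=\varepsilon .$$
For small $\varepsilon>0$ we have $\kappa a_c\le\delta$ for all $c$, and so
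$$\mathbb E\Psi\le K\ln\frac1\varepsilon+\frac{\kappa T}{1-\delta}\sum_cp_ca_c,\qquad \sum_cp_ca_c=\frac{R}{1-\varepsilon}-1 .$$
Apply Jensen's inequality to (7), let $T\to\infty$, and then let $\varepsilon\to0$:
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}W_t\le\frac{1+\kappa k_{\max}}{1-\delta}\,(R-1). \tag{10}$$

#### Step 4: Equal sizes

Take $\kappa=q/((1-q)k)$, so that (4) holds, $W_t=kD_t$ and $K=nk$.

For part (a), take $S=kd$. Then (8) is (1), and $q\le1/(12d)$ gives $\kappa S\le d/(12d-1)\le1/11$. Divide (9) and its tail bound by $kT$, and use $\kappa k\ge q$.

For part (b), divide (10) by $s$ and use $1+\kappa s=1/(1-q)$. ∎

### E. Proof of Theorem 2

Condition on the server locations and on the placement just before a request. Let $m_c$ be the number of nodes that hold $c$, so that $\sum_cm_c\le ns$.

***Proof of (a).*** We use a one-dimensional form of the usual counting bound (compare [11]). Let $\xi$ be one plus the distance from the requester to the nearest node that holds $c$ or equals $v_c$. Then $1+D_t\ge\xi$. For every $r>0$ we have $\Pr(\xi\le r)\le2(m_c+1)r/n$. Integrating,
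$$\mathbb E\xi\ge\frac{n}{4(m_c+1)}\ge\frac1{8s}\min\Big(\frac1{x_c},\,sn\Big),\qquad x_c=\frac{m_c}{ns}.$$
Average over $c$ and apply (2).

***Proof of (b).*** Put $y_c=m_c/n$. Sampling $j\le d$ nodes with and without replacement can be coupled to agree with probability at least $1-d^2/n$. Hence the expected delay is at least
$$F_d(y)-\frac{d^3}n,\qquad F_d(y)=\sum_cp_c\sum_{j=1}^d(1-y_c)^j .$$
As $d\to\infty$, $F_d(y)$ increases to $\sum_{c:\,p_c>0}p_c/y_c-1$. By Cauchy–Schwarz, this limit is at least $R/s-1$. The increasing open sets $\{F_d>R/s-1-\varepsilon/2\}$ therefore cover the compact set $\{y\in[0,1]^{\mathcal C}:\sum_cy_c\le s\}$. For all large $d$, a single one of them covers it. ∎

### F. Proof of Theorem 3

On the cycle, the route from a uniformly random node to a fixed node has mean length at least $n/4$. Thus
$$\mathbb ED_t\ge\frac n4\,\Pr(c_t\text{ is cached nowhere}). \tag{11}$$

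**Lemma 3.** *Assume standard demand and LCP with LRU, FIFO or RND. Suppose that any $s$ contents have total popularity at most $1-w$. For $t>L$, the probability that some cache holds a content not requested among the $L$ requests before $t$ is at most $ns\exp(-\lfloor L/s\rfloor qw/n)$.*

*Proof.* Given the past, each request causes an admission at a given node $v$ with probability at least $qw/n$, counting only requests that originate at $v$.

Under LRU or FIFO, $s$ admissions at $v$ remove every content not requested in the window. Split the window into $s$ blocks of at least $\lfloor L/s\rfloor$ requests. Take a union bound, over nodes and blocks, on the event that the block has no admission at the node.

Under RND, each request overwrites a given slot with conditional probability at least $qw/(ns)$. Take a union bound over the $ns$ slots. ∎

***Proof of (a) for LFU.*** At every node, the count of each of the $s$ most popular contents grows at rate at least $p_s/n$, almost surely. The count of content $i$ grows at rate at most $p_i$. If $i>sn^{1/\alpha}$, then $p_i<p_s/n$, so content $i$ is eventually cached nowhere. These contents have total popularity $\Omega(n^{1/\alpha-1})$. Now apply (11).

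***Proof of (a) for fixed $q$.*** Lemma 3 applies with a constant $w>0$. Choose $L=\Theta(n\log n)$ so that its bound is at most $n^{-2}$. Since $p_i\le i^{-\alpha}$, the probability that $c_t$ was not requested in the previous $L$ requests is
$$\sum_ip_i(1-p_i)^L\ge\frac12\sum_{i\ge(2L)^{1/\alpha}}p_i=\Omega(L^{1/\alpha-1}).$$
Subtract $n^{-2}$ and apply (11).

***Proof of (b).*** Take $2s$ *hot* contents, each of popularity $(1-s/n)/(2s)$. Take $4n$ *cold* contents, each of popularity $s/(4n^2)$. Then $R\le(\sqrt{2s}+2\sqrt s)^2\le12s$. Theorem 1(a) with $d=n$ gives $\Delta\le108$ for RND, FIFO and sLRU.

For LRU, we show that the expected number of distinct cached cold contents has long-run average at most $2n$. A request is then for an uncached cold content with average probability at least $s/(2n)$, and (11) gives $\Delta\ge s/8$.

*(i) $q\ge n^{-1/2}$.* Apply Lemma 3 with $w=1/2$ and $L=\lceil n^{7/4}\rceil$. Its bound tends to zero. The window contains $Ls/n=o(n)$ cold requests in expectation. So the expected number of cached cold contents is $o(n)$.

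*(ii) $q<n^{-1/2}$.* Fix a node $v$, and let $L=\lceil8sn\ln n\rceil$. Call a time $t>L$ *regular* if, during the previous $L$ requests, every hot content had a request originating at $v$, and $v$ neither admitted nor served a cold content.

Given the past, a request originates at $v$ for a given hot content with probability at least $1/(4sn)$. It causes a cold admission at $v$ with probability at most $qs/n$, and a cold hit at $v$ with probability at most $s^2/(4n^2)$. So $t$ is irregular with probability at most
$$\beta=\frac{2s}{n^2}+L\Big(\frac{qs}n+\frac{s^2}{4n^2}\Big)=O\big(s^2n^{-1/2}\log n\big).$$

Let $N_t$ be the number of slots of $v$ that do not hold a hot content just before request $t$. At a regular time, every cached hot content was used within the window, and no other cached content was. So if $t$ is regular and $N_t\ge1$, the LRU victim is not hot.

Consequently $(N_t-1)_+$ can increase only through a cold admission at an irregular time. This has probability at most $\beta qs/n$.

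It decreases whenever $t$ is regular, $N_t\ge2$, and a hot content is admitted. At least $s$ hot contents are absent from $v$, so this has probability at least $(\Pr(N_t\ge2)-\beta)\,q/(4n)$.

Since $(N_t-1)_+$ is bounded, its increases and decreases have the same long-run rate. The long-run average of $\Pr(N_t\ge2)$ is therefore at most $(4s+1)\beta$. The long-run average of $\mathbb EN_t$ is at most
$$1+s(4s+1)\beta=1+O\big(s^4n^{-1/2}\log n\big)=1+o(1).$$
Summing over the nodes gives at most $2n$ for large $n$. All estimates are uniform in $q$ and in $s\le n^{1/10}$. ∎

## V. Heterogeneous Per-node Cache Size

### A. Motivation, Challenges and Model

Giving central nodes larger caches can reduce delay. The hop count then depends on the sizes met along each route, and for this reason [1] restricts the heterogeneous analysis to regular trees.

A topology-independent law survives if a search is measured in slots. We allow any sizes $b_v\ge0$ and use the admission probabilities (4), so that a node's admission odds are proportional to its effective size. For RND, FIFO and sLRU, the quantity $W_t=\sum_{v\in M_t}k_v$ is the number of slots that request $t$ searches in vain.

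### B. Main Result

**Theorem 4 (Arbitrary cache sizes).** *Consider any routes and any oblivious request sequence. Let $S\ge\max(1,k_{\max})$ bound the mean effective capacity of a route, in the sense of (8). Use LCP with the probabilities (4) and $\kappa\le1/(11S)$. Then*
$$\frac1T\sum_{t\le T}\mathbb EW_t\le9\,\Lambda(p,S)+\frac{2K}{\kappa T}. \tag{12}$$
*Let $G$ be a convex function such that, for every route $P$ and every $0\le j\le|P|$, the first $j$ nodes of $P$ have total effective size at least $G(j)$. Then $G(\Delta_T)$ is also at most the right side of (12).*

We draw three consequences for RND, FIFO and sLRU.

1. If the first $j$ nodes of every route hold at least $\lambda^j-1$ slots for some $\lambda>1$, then $\Delta\le\log_\lambda(1+9\Lambda(p,S))$. A logarithmic delay thus needs no tree structure, only geometric growth of capacity along routes.

2. The Black-or-White sizing of [1] gives every node either $b$ slots or none. Suppose that each route has at most $d$ nodes, of which at most $m$ have no cache. Taking $G(j)=b(j-m)$ and $S=bd$ gives, on any topology,
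$$\Delta\le m+\frac{9\,\Lambda(p,bd)}{b}. \tag{13}$$

3. Consider the regular tree of [1], with fixed branching $r\ge2$, total budget $\Theta(n)$ and Zipf popularity. Removing the caches from the lowest $h$ layers gives $b=\Theta(r^h)$, $m\le2h$ and $d=O(\log n)$. Let $X=\min(|\mathcal C|,\log n)$ be large. By (13) and Table I:
   - For $\alpha>2$, taking $b=\Theta(1)$ gives $\Delta=O(1)$.
   - For $\alpha=2$, taking $b=\Theta(\log^2X)$ gives $\Delta=O(\log\log X)$.
   - For $1<\alpha<2$, taking $b=\Theta(X^{(2-\alpha)/(\alpha-1)})$ gives $\Delta=O(\log X)$.
   - For $\alpha\le1$, taking $b=\Theta(\min(n,|\mathcal C|))$ gives $\Delta=O(\log\min(n,|\mathcal C|))$.

   These are the orders proved in [1] for static placement.

### C. Proof of Theorem 4

Delete the nodes without caches from all routes. This changes neither the evolution of the caches nor $W_t$. Steps 1 to 3 of Section IV-D allow unequal sizes, so (12) is inequality (9).

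Request $t$ misses at the first $D_t$ nodes of its original route, so $G(D_t)\le W_t$. Jensen's inequality gives
$$G(\Delta_T)\le\frac1T\sum_{t\le T}\mathbb E\,G(D_t)\le\frac1T\sum_{t\le T}\mathbb EW_t .\qquad∎$$

## VI. Conclusion

The topology-independent delay laws of static square-root placement also hold for dynamic caches that admit contents with a small probability. Random and FIFO replacement attain them for every cache size, and all replacement rules attain them for bounded sizes. No independence between caches or between requests is needed. The bounds are tight in the worst case over networks, and they extend to unequal sizes when a search is measured in slots.

The model assumes unit link costs, contents of equal size, and requests that complete one at a time. We leave open whether FIFO attains the sharp constant of Theorem 1(b), and how LRU scales under Zipf popularity when the cache size grows with the network.
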